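# Splicing independent paths into diffusion bridges: $d+1$ paths in dimension $d\le 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional diffusion bridge can be simulated by joining two independent unconditioned paths at a time when they meet. In higher dimensions there is no such time, and the method has been extended by making the paths dependent. We ask whether independent paths suffice when their pieces may be shifted in time, and how many are needed. For ergodic elliptic diffusions, with one piece taken from each path, the answer is $d+1$ in dimension $d\le 3$, and no finite number in dimension $d\ge4$. For $d\le3$, weighting the splices by an intersection local time gives exactly the bridge law multiplied by the transition density. This yields an approximate sampler whose error vanishes for long time intervals, an exact Metropolis–Hastings algorithm, and a non-negative unbiased likelihood estimator. On the torus, a branching acceptance rule produces independent exact bridges, and the expected length of simulated path is linear in the length of the interval.

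## 1. Introduction

In this paper, we determine when a diffusion bridge can be assembled from pieces of independent unconditioned paths. Bridges are the missing data in likelihood inference for discretely observed diffusions, and unconditioned paths are much easier to simulate.

Our starting point is the construction of Bladt and Sørensen [9], corrected in [8]. It follows a path started at $a$ until that path meets an independent path run backwards from $b$, and then switches. This needs two paths to be in the same place at the same time. However, a time-homogeneous diffusion is not affected by a shift of its clock. We may therefore switch wherever two paths visit the same place, at whatever times, provided that the durations of the pieces add up to the prescribed length $\Delta$. To make this possible, we insert pieces of $k-1$ independent stationary paths between the forward and the backward path.

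The $k$ junctions impose $kd$ equations on $2k-1$ free times, and a diffusive time parameter can account for two equations. This suggests the condition

$$k(4-d)>2. \tag{1.1}$$

It holds precisely when $d\le3$ and $k\ge d$. We prove that under (1.1) a suitably chosen splice is exactly a diffusion bridge. If (1.1) fails, then almost surely there is no splice of duration $\Delta$ at all. This includes the two critical cases: two paths in the plane and three paths in space.

The closest earlier work is that of Bladt, Finch and Sørensen [7]. They note that independent paths do not meet at a common time when $d>1$, and they couple the driving Wiener processes instead. Mider et al. [20] removed the discretization error from the one-dimensional method. In both papers the bridge law is the limit of a Markov chain. Milstein, Schoenmakers and Spokoiny [21] and Bayer and Schoenmakers [4] keep independent forward and reverse paths in any dimension. Their paths are joined across a gap by a smoothing kernel at a fixed time, which leaves a bias. Our weights can be seen as a version of theirs with enough free times for the bandwidth to be sent to zero for a single set of paths.

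Exact samplers that work from the coefficients were given by Beskos, Papaspiliopoulos and Roberts [5] and, in all dimensions, by Blanchet, Jin and Liu [6]. The latter count every arithmetic operation and obtain a cost polynomial in $\Delta$. Our accounting is different. We work with continuous paths, as the theorems of [7, 9] do, and we count the total length of simulated path.

The role of dimension four for Brownian intersections goes back to Dvoretzky, Erdős and Kakutani [11]. Intersection local times were constructed by Dynkin [12] and by Geman, Horowitz and Rosen [14], and Le Gall [19] used them to identify Brownian loops as bridges. For Brownian motion, the threshold (1.1) is what the potential theory of additive Lévy processes [16] leads one to expect. The main tool here is an inequality for multiparameter martingales (Lemma 2.3) that needs only an upper bound on the transition density. It constructs the local time on the set of cuts with total duration $\Delta$, and it also gives the operator bound behind our exact sampler.

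Section 2 contains the construction, the results for long intervals, and the exact algorithms. Section 3 shows that (1.1) is necessary. Section 4 gives an application to likelihood inference, and Section 5 concludes.

## 2. Bridge simulation from independent paths

### 2.1. Approximate bridge simulation

Let the state space $D$ be $\mathbb R^d$ or the torus $\mathbb R^d/\mathbb Z^d$, and let $X$ solve

$$dX_t=\alpha(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{2.1}$$

Throughout, $\alpha$ and $\sigma$ are smooth, $\sigma(x)$ is invertible for all $x$, and $X$ is non-explosive with an invariant probability measure $\nu$. We use the following standard consequences.

- The measure $\nu$ has a smooth positive density, also denoted by $\nu$.
- There is a smooth positive transition density $p_t(x,y)$, which we take **with respect to $\nu$**.
- The time reversal $X^*$ solves (2.1) with drift $-\alpha+\nu^{-1}\operatorname{div}(\nu\sigma\sigma^T)$. It is non-explosive and has transition density $p_t(y,x)$.
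- For both $X$ and $X^*$, the law of the path is weakly continuous in the starting point, and the law at time $t$ tends to $\nu$ in total variation.

Fix $a,b\in D$ and $\Delta>0$. Put $\bar p=p_\Delta(a,b)$, and let $\beta$ be $\bar p$ times the law of the bridge from $a$ at time $0$ to $b$ at time $\Delta$. The finite-dimensional densities of $\beta$ with respect to powers of $\nu$ are thus products of transition densities.

Let $k\ge1$, and let $X^0,\dots,X^k$ be independent. The path $X^0$ solves (2.1) with $X^0_0=a$. The paths $X^1,\dots,X^{k-1}$ are stationary and indexed by $\mathbb R$. Finally, $(X^k_{-t})_{t\ge0}$ is a copy of $X^*$ started at $b$. Define the half-paths

$$Y^{2j-1}_t=X^{j-1}_t,\qquad Y^{2j}_t=X^j_{-t},\qquad 0\le t\le\Delta,\quad j=1,\dots,k .$$

Given their starting points they are independent. The odd ones have the dynamics of $X$, and the even ones those of $X^*$. We call $\omega=(Y^1,\dots,Y^{2k})$ a *configuration*. Configurations form a Polish space $\Omega$ under uniform convergence. The law of $\omega$ is denoted by $P$, and $\|\cdot\|$ is the norm of $L^2(P)$.

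A *cut* is a vector $s=(s_1,\dots,s_{2k})$ of positive numbers with sum $\Delta$. It is *admissible* if

$$Y^{2j-1}_{s_{2j-1}}=Y^{2j}_{s_{2j}},\qquad j=1,\dots,k .$$

Put $t_i=s_1+\dots+s_i$. An admissible cut defines a continuous path $z=Z^s$ from $a$ to $b$ by

$$z(t_{2j-2}+t)=Y^{2j-1}_t\quad(0\le t\le s_{2j-1}),\qquad z(t_{2j}-t)=Y^{2j}_t\quad(0\le t\le s_{2j}). \tag{2.2}$$

This *splice* consists of one piece of each of $X^0,\dots,X^k$.

The operation can be reversed. Given a path $z$ from $a$ to $b$ and a cut $s$, use (2.2) to define $Y^i$ on $[0,s_i]$, and continue the half-paths independently with their own dynamics. Let $R_s(z,\cdot)$ be the law of the resulting configuration, and put

$$Q_s=\int\beta(dz)\,R_s(z,\cdot).$$

Each $Q_s$ is singular with respect to $P$. We shall see that their average is absolutely continuous.

Put $L=\Delta/(4k)$, and let $\lambda$ be the uniform distribution on the simplex $S$ of cuts with all $s_i\ge L$. Partition $D$ into half-open dyadic cubes of side $2^{-n}$. Set $\kappa_n(x,y)=1/\nu(C)$ if $x$ and $y$ lie in the same cube $C$, and $\kappa_n(x,y)=0$ otherwise. Nearly admissible cuts are weighted by

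$$\mu_n(\omega,ds)=\prod_{j=1}^k\kappa_n\big(Y^{2j-1}_{s_{2j-1}},Y^{2j}_{s_{2j}}\big)\,\lambda(ds). \tag{2.3}$$

Condition (1.1) is assumed for the rest of Section 2.

**Theorem 2.1.** *There is a finite random measure $\mu(\omega,ds)$ on $S$, almost surely carried by the admissible cuts, such that $\int f\,d\mu_n\to\int f\,d\mu$ in $L^1(P)$ for every bounded measurable $f$. It satisfies*

$$P(d\omega)\,\mu(\omega,ds)=\lambda(ds)\,Q_s(d\omega). \tag{2.4}$$

*In particular, for every non-negative path functional $F$,*

$$\mathbb E\int F(Z^s)\,\mu(ds)=p_\Delta(a,b)\;\mathbb E\big[F(X)\mid X_0=a,\ X_\Delta=b\big]. \tag{2.5}$$

Write $w=\mu(S)$. The *approximate sampler* simulates configurations until $w>0$, draws $s$ from $\mu/w$, and returns $Z^s$. By (2.5), its output has exactly the bridge law after reweighting by $w$.

Only pairs of paths need to be compared. Indeed, $\mu_n(S)$ is a constant times the convolution $(e_1*\dots*e_k)(\Delta)$, where

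$$e_j(t)=1\{t\ge2L\}\int_L^{t-L}\kappa_n(Y^{2j-1}_u,Y^{2j}_{t-u})\,du .$$

The proof of Theorem 2.1 rests on two lemmas. Call $K$ a *box* if it is a finite union of half-open unit lattice cubes. On the torus the only box is $D$. For a bounded set $K$ put

$$\phi_K(t)=\sup_{x\in D,\ z\in K}\max\{p_t(x,z),p_t(z,x)\}.$$

This is non-increasing in $t$ by the Chapman–Kolmogorov equation.

Let $Q^n_s$ be the measure whose $P$-density is the product in (2.3), and put $Q^\infty_s=Q_s$. A superscript $K$ on $Q^n_s$, $\mu_n$ or $\mu_\infty=\mu$ denotes restriction to the set where $Y^{2j-1}_{s_{2j-1}}\in K$ for all $j$. Let $A_n$ be the averaging operator with kernel $\kappa_n$ with respect to $\nu$, and let $A_\infty$ be the identity. For $r\in[0,\Delta]^{2k}$, let $\mathcal F_r$ be generated by the variables $Y^i_t$, $t\le r_i$, $i=1,\dots,2k$.

**Lemma 2.2.** (i) *For bounded $K$ there is a constant $C_K$ such that $\phi_K(t)\le C_K(t\wedge1)^{-d/2}$.*

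(ii) *Let $n\le\infty$, let $K$ be a box or $D$, and suppose that $u_i=s_i-r_i>0$ for all $i$. On $\mathcal F_r$, the measure $Q^{n,K}_s$ has the $P$-density*

$$\Gamma^{n,K}_{s,r}=\prod_{j=1}^k\int_K p_{u_{2j-1}}\big(Y^{2j-1}_{r_{2j-1}},z\big)\,A_n\big[p_{u_{2j}}\big(\cdot,Y^{2j}_{r_{2j}}\big)\big](z)\,\nu(dz). \tag{2.6}$$

*If $K$ is a box, then*

$$\Gamma^{n,K}_{s,r}\le\prod_{j=1}^k\phi_K(u_{2j-1}\vee u_{2j}). \tag{2.7}$$

*Proof.* (i) For fixed $x$, let $v(t,z)$ be $p_t(z,x)$ or $p_t(x,z)$. This is a positive solution of the backward equation of $X$ or $X^*$, and $\int v(t,z)\nu(dz)=1$. Put $\rho^2=t\wedge1$. The parabolic Harnack inequality [3] gives $v(t,z)\le Cv(t+\rho^2,z')$ for $z\in K$ and $|z'-z|\le\rho$. Here $C$ depends only on the coefficients in a bounded neighbourhood of $K$. Integrating over $z'$ gives $v(t,z)\le C_K\rho^{-d}$.

(ii) For finite $n$, (2.6) is the Markov property. For $n=\infty$, consider the values of each $Y^i$ at finitely many times in $[0,r_i]$, including $0$ and $r_i$. Under $P$, their joint density with respect to a power of $\nu$ is the product of the transition densities between consecutive times along each $X^j$. Under $Q_s$ they are values of one bridge. Their joint density with the $k$ junction points is therefore the same product, multiplied by the two transition densities into and out of each junction. Integrating the junction points over $K$ gives (2.6).

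Each factor in (2.6) has the form $\int_K f_1\,A_nf_2\,d\nu$ with probability densities $f_1,f_2$. It is at most $\sup_Kf_1$. Since $K$ is a union of dyadic cubes, it is also at most $\sup_Kf_2$. This proves (2.7). ∎

Let $g$ be a bounded continuous function on $\Omega$. Define $M_r(\omega)$ as the expectation of $g$ when each $Y^i$ is kept on $[0,r_i]$ and then continued independently. This is a version of $\mathbb E[g\mid\mathcal F_r]$ that is continuous in $r$ for every $\omega$. By the definition of $Q^{n,K}_s$,

$$Q^{n,K}_s(gH)=Q^{n,K}_s(M_sH)\qquad\text{for bounded $\mathcal F_s$-measurable $H$.} \tag{2.8}$$

We write $s-h$ for the vector with coordinates $s_i-h$, and

$$\|G_s\|_{n,K}^2=\int Q^{n,K}_s(G_s^2)\,\lambda(ds),\qquad \zeta(h)=(h\wedge1)^{-kd/4}(h/L)^{1/2}.$$

**Lemma 2.3.** *Let $K$ be a box. There are numbers $\varepsilon_m\downarrow0$, depending only on $k$, $d$ and $C_K$, such that for all $n\le\infty$, $0<h\le L$ and $m\ge0$,*

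$$\|M_{s-h}\|_{n,K}\le\phi_K(h)^{k/2}\|g\|,\qquad \|M_s-M_{s-2^{-m}h}\|_{n,K}\le\varepsilon_m\,\zeta(h)\,\|g\| .$$

*Proof.* The first inequality follows from (2.7) and $\|M_r\|\le\|g\|$.

For the second, let $\Pi^i_t$ be the operator that averages over a fresh continuation of $Y^i$ after time $t$. On $L^2(P)$ these operators are commuting orthogonal projections, increasing in $t$, and $M_r=\prod_i\Pi^i_{r_i}g$. Put

$$\delta^i_0(t)=\Pi^i_{t-h},\qquad \delta^i_l(t)=\Pi^i_{t-2^{-l}h}-\Pi^i_{t-2^{1-l}h}\quad(l\ge1).$$

For $\ell\in\{0,1,\dots\}^{2k}$ let $g_{\ell,s}=\prod_i\delta^i_{\ell_i}(s_i)\,g$ and $|\ell|=\sum_i\ell_i$. By telescoping,

$$\sum_{\max_i\ell_i\le m}g_{\ell,s}=M_{s-2^{-m}h}, \tag{2.9}$$

and this tends pointwise to $M_s$ as $m\to\infty$.

The function $g_{\ell,s}$ is $\mathcal F_r$-measurable with $r_i=s_i-2^{-\ell_i}h$. Apply Lemma 2.2, and bound the minimum of $\ell_{2j-1}$ and $\ell_{2j}$ by their average. This gives

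$$Q^{n,K}_s(g_{\ell,s}^2)\le C_K^k\,(h\wedge1)^{-kd/2}\,2^{d|\ell|/4}\,\|g_{\ell,s}\|^2. \tag{2.10}$$

Next we average over $s$. The function $r\mapsto\|M_r\|^2=\langle g,\prod_i\Pi^i_{r_i}g\rangle$ is continuous and has non-negative rectangular increments of every order. Hence it is the distribution function of a measure $\varrho$ on $[0,\Delta]^{2k}$ with mass $\|g\|^2$. Moreover $\|g_{\ell,s}\|^2=\varrho(I_1\times\dots\times I_{2k})$, where

$$I_i=[0,s_i-h]\ \text{ if }\ell_i=0,\qquad I_i=(s_i-2^{1-\ell_i}h,\ s_i-2^{-\ell_i}h]\ \text{ if }\ell_i\ge1 .$$

Let $\ell\ne0$. Discard one index at which $\ell_i$ is smallest, and let $J$ be the set of remaining indices with $\ell_i\ge1$. Then

$$1\le|J|\le2k-1,\qquad \sum_{i\in J}\ell_i\ge\Big(1-\frac1{2k}\Big)|\ell| .$$

Under $\lambda$, the vector $(s_i-L)_i$ is $\Delta/2$ times a uniform point of the unit simplex. Therefore $(s_i)_{i\in J}$ has a density bounded by $(4k/\Delta)^{|J|}=L^{-|J|}$. For fixed $r$ and $i\in J$, the condition $r_i\in I_i$ confines $s_i$ to an interval of length $2^{-\ell_i}h$. By Fubini's theorem,

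$$\int\|g_{\ell,s}\|^2\lambda(ds)\le\|g\|^2\prod_{i\in J}\frac{2^{-\ell_i}h}{L}\le\frac hL\,2^{-(1-1/(2k))|\ell|}\,\|g\|^2 .$$

Together with (2.10), this shows that

$$\|g_{\ell,s}\|_{n,K}\le C_K^{k/2}\,\zeta(h)\,2^{-\chi|\ell|}\,\|g\|,\qquad \chi=\frac{k(4-d)-2}{8k}.$$

By (1.1), $\chi>0$. The lemma now follows from (2.9), Minkowski's inequality and Fatou's lemma, with

$$\varepsilon_m=C_K^{k/2}\sum_{\max_i\ell_i>m}2^{-\chi|\ell|}. \qquad ∎$$

*Proof of Theorem 2.1.* Let $K$ be a box. By (2.8), the Cauchy–Schwarz inequality and Lemma 2.3,

$$\Big|\int Q^{\infty,K}_s(g)\,\lambda(ds)\Big|\le\bar p^{1/2}\|M_s\|_{\infty,K}\le C\|g\|$$

for all bounded continuous $g$. Such functions are dense in $L^2(P)$ and determine finite measures. Hence $\int Q^{\infty,K}_s\lambda(ds)$ has a density in $L^2(P)$.

Letting $K$ increase to $D$, we see that the $\omega$-marginal of $\lambda(ds)Q_s(d\omega)$ is absolutely continuous with respect to $P$. Disintegration gives a kernel $\mu$ satisfying (2.4). Under $Q_s$ the cut $s$ is admissible and $Z^s$ is distributed according to $\beta$. This proves the statement about admissible cuts, and (2.5).

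It remains to prove the convergence. For $|f|\le1$ put

$$V^{n,K}_h(f)=\int f(s)\,\Gamma^{n,K}_{s,s-h}\,\lambda(ds).$$

By (2.6) and (2.8),

$$\mathbb E\big[g\,\big(\mu^K_n(f)-V^{n,K}_h(f)\big)\big]=\int f(s)\,Q^{n,K}_s(M_s-M_{s-h})\,\lambda(ds).$$

Lemma 2.3 and duality therefore give, for all $n\le\infty$,

$$\big\|\mu^K_n(f)-V^{n,K}_{2^{-m}h}(f)\big\|\le\big(\mathbb E\mu^K_n(S)\big)^{1/2}\,\varepsilon_m\,\zeta(h). \tag{2.11}$$

Here $\mathbb E\mu_n^K(S)\le\phi_K(L)^k$, by (2.7) with $r=0$. The operators $A_n$ tend strongly to the identity in $L^1(\nu)$ and in $L^2(\nu)$. So $V^{n,K}_h(f)\to V^{\infty,K}_h(f)$ pointwise and boundedly for each fixed $h$. Letting first $n$ and then $m$ tend to infinity in (2.11) yields $\mu^K_n(f)\to\mu^K(f)$ in $L^2(P)$.

To remove $K$, let $T_t$ be the semigroup of $X$. With the inner product of $L^2(\nu)$,

$$\mathbb E\mu_n(S)=\int\big\langle p_{s_1}(a,\cdot),\ A_nT_{s_2+s_3}A_n\cdots T_{s_{2k-2}+s_{2k-1}}A_n\,p_{s_{2k}}(\cdot,b)\big\rangle\,\lambda(ds).$$

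The two densities are bounded by $\phi_{\{a,b\}}(L)$, so this tends to $\bar p=\mathbb E\mu(S)$. Consequently $\mathbb E(\mu_n-\mu^K_n)(S)\to\mathbb E(\mu-\mu^K)(S)$, which is arbitrarily small for large $K$. ∎

### 2.2. Long time intervals

As in dimension one, the approximate sampler improves when the interval grows.

**Theorem 2.4.** *The rejection probability $P(w=0)$ is at most $\mathbb E|w-1|$. The total variation distance between the output of the approximate sampler and the bridge is at most $2\mathbb E|w-1|$. For fixed $a$ and $b$,*

$$\mathbb E|w-1|\to0\qquad\text{as }\Delta\to\infty .$$

*On the torus, $\mathbb E(w-1)^2=O(\Delta^{-1}\log\Delta)$ uniformly in $a$ and $b$.*

*Proof.* The first claim is clear. The output law and the bridge law arise by applying the same kernel to $P(\cdot\mid w>0)$ and to $(w/\bar p)P$. The distances of these two measures from $P$ are $P(w=0)$ and $\frac12\mathbb E|w/\bar p-1|$. Since $\bar p=\mathbb Ew$, both are at most $\mathbb E|w-1|$.

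Put $c=\phi_{\{a,b\}}(1)$. Then

$$|\bar p-1|\le c\int|p_{\Delta-1}(a,y)-1|\,\nu(dy)\to0 .$$

Fix a box $K$ and $h\ge1$, and let $L\ge h$. Write $V^K=V^{\infty,K}_h(1)$ and

$$V=V^{\infty,D}_h(1)=\int\prod_{j=1}^kp_{2h}\big(Y^{2j-1}_{s_{2j-1}-h},Y^{2j}_{s_{2j}-h}\big)\,\lambda(ds).$$

By (2.11),

$$\|\mu^K(S)-V^K\|\le\varepsilon_0\,(\bar p\,h/L)^{1/2}. \tag{2.12}$$

The variables $w-\mu^K(S)$ and $V-V^K$ are non-negative. Both have expectation

$$\int(Q_s-Q^{\infty,K}_s)(\Omega)\,\lambda(ds)\le kc^2\,\nu(D\setminus K), \tag{2.13}$$

because under $Q_s$ the $j$th junction point has the $\nu$-density $p_{t_{2j-1}}(a,z)\,p_{\Delta-t_{2j-1}}(z,b)\le c^2$.

Next, $\mathbb E|V-1|=\bar p-1+2\mathbb E(1-V)^+$, and $1-\prod_jx_j\le\sum_j(1-x_j)^+$ for $x_j\ge0$. In each factor of $V$, the two arguments belong to different paths and are therefore independent. Their laws equal $\nu$ or tend to $\nu$ in total variation, uniformly in $s\in S$. Thus

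$$\limsup_{\Delta\to\infty}\mathbb E|w-1|\le2kc^2\,\nu(D\setminus K)+2k\iint\big(1-p_{2h}(x,y)\big)^+\nu(dx)\,\nu(dy).$$

The right side tends to zero as $K$ increases to $D$ and $h\to\infty$.

On the torus, $p_1$ is bounded above and away from zero. Doeblin's theorem gives $\sup|p_t-1|\le Ce^{-\gamma t}$ for $t\ge1$, with some $\gamma>0$. Take $K=D$ and $h=\gamma^{-1}\log\Delta$. Then $|V-1|=O(\Delta^{-2})$, and (2.12) gives the stated rate. ∎

### 2.3. Exact bridge simulation

On either state space, an exact Markov chain is immediate. Propose a pair $(\omega',s')$ by the approximate sampler, and let it replace the current pair $(\omega,s)$ with probability

$$\min\{1,\ w(\omega')/w(\omega)\}.$$

This is an independence sampler of the pseudo-marginal kind [2], with target $P(d\omega)\mu(\omega,ds)/\bar p$. The proposal and the target are equivalent measures, so the chain converges in total variation [24]. By (2.5), the limiting law of $Z^s$ is that of the bridge. In equilibrium the acceptance rate is at least $\mathbb E\min(w,w')/\bar p$, where $w'$ is an independent copy of $w$. By Theorem 2.4 this tends to one as $\Delta\to\infty$.

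Ordinary rejection sampling would require an upper bound on $w$, and we have none. We now show that a bound on an operator norm can take its place. Let $N(\omega,\cdot)$ be the image of $\mu(\omega,\cdot)$ under $s\mapsto Z^s$, and let $R=\int R_s\,\lambda(ds)$. Thus $R$ cuts a path at fresh random times and extends the pieces to a new configuration. Equation (2.4) implies

$$P(d\omega)\,N(\omega,dz)=\beta(dz)\,R(z,d\omega). \tag{2.14}$$

The following *tree sampler* has a parameter $\theta>0$.

1. Simulate a configuration from $P$, and make it the root of a tree.
2. For each untreated vertex, with configuration $\omega$, draw a Poisson process of paths with intensity $\theta N(\omega,\cdot)$. For each of these paths $z$, draw a configuration from $R(z,\cdot)$ and attach it to the vertex by an edge labelled $z$.
3. When all vertices have been treated, choose one uniformly at random. If it is the root, reject. Otherwise return the label of the first edge on the way from the root to the chosen vertex.

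The output is a splice of the $k+1$ independent paths at the root. The rest of the tree serves only to decide which splice, if any, is accepted. On the torus define

$$\Lambda=\inf_{0<h\le L}\big(\phi_D(h)^{k/2}+\varepsilon_0\,\zeta(h)\big)^2 .$$

This number is finite and does not depend on $a$ or $b$.

**Theorem 2.5.** *Let $D$ be the torus and $0<\theta<1/\Lambda$.*

(i) *The tree has at most $1/(1-\theta\Lambda)$ vertices in expectation. The tree sampler accepts with probability $\theta\bar p/2$, and an accepted path has exactly the bridge law.*

(ii) *There is also a randomized rule that selects a splice from one configuration with probability $\theta\bar p$, such that the selected path has exactly the bridge law.*

(iii) *As $\Delta\to\infty$, $\Lambda=1+O\big((\Delta^{-1}\log\Delta)^{1/2}\big)$.*

With $\theta=1/(2\Lambda)$, Wald's identity shows that each independent exact bridge costs at most $8\Lambda/\bar p$ configurations in expectation. This bound tends to $8$, and a configuration has total length $2k\Delta$. Any known upper bound for $\Lambda$ can be used in its place. By (ii) and (iii), a single set of $d+1$ independent paths yields an exact bridge with probability tending to one. The rule in (ii) depends on the model and is meant as an existence statement.

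*Proof.* Let $F$ be bounded, and let $g$ be bounded and continuous. By (2.4), (2.8) and Lemma 2.3,

$$\mathbb E[g\,NF]=\int Q_s\big(M_sF(Z^s)\big)\,\lambda(ds)\le\|M_s\|_{\infty,D}\,\|F\|_{L^2(\beta)}\le\Lambda^{1/2}\,\|g\|\,\|F\|_{L^2(\beta)} .$$

So $N$ maps $L^2(\beta)$ into $L^2(P)$ with norm at most $\Lambda^{1/2}$. By (2.14) its adjoint is $R$. Hence $NR$ and $RN$ have norms at most $\Lambda$.

(i) The mean measure of the configurations in generation $n$ is $\theta^nP(NR)^n$. Since $PNR=wP$, it is absolutely continuous with respect to $P$. The algorithm is therefore unaffected by the choice of a version of $\mu$. The total mass of this measure is $\theta^n\langle1,(NR)^n1\rangle\le(\theta\Lambda)^n$, which gives the bound on the size of the tree.

Given the tree, an edge at the root is returned with probability $n_2/(n_1+n_2)$. Here $n_2$ is the number of vertices beyond the edge, and $n_1$ is the number of other vertices.

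Given the root configuration $\omega$, the edges at the root, marked by their subtrees, form a Poisson process. Mecke's formula [18, Theorem 4.1] expresses the expectation of a sum over its points as an integral against the intensity, in which the remaining points form an independent copy of the whole process. Thus, for $F\ge0$,

$$\mathbb E[F(\text{output});\text{ accept}]=\theta\int P(d\omega)\,N(\omega,dz)\,R(z,d\omega')\,F(z)\;\mathbb E\Big[\frac{n(\omega')}{n(\omega)+n(\omega')}\Big],$$

where $n(\omega)$ and $n(\omega')$ are the sizes of independent trees grown from $\omega$ and $\omega'$.

By (2.14), the integrating measure is $\beta(dz)R(z,d\omega)R(z,d\omega')$, which is symmetric in $\omega$ and $\omega'$. Both sizes are finite almost everywhere, because $\beta R=wP$. The last expectation can therefore be replaced by $1/2$, and the integral equals $\frac\theta2\int F\,d\beta$. This proves (i).

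(ii) Put $H=\sum_{n\ge0}(\theta RN)^n1\in L^2(\beta)$. Then $H\ge1$ and $\theta RNH\le H$. If $w(\omega)>0$, draw $z$ from $H(z)N(\omega,dz)/NH(\omega)$. By (2.14) and Jensen's inequality, the resulting subprobability law has the $\beta$-density

$$\psi=H\cdot R\Big(\frac1{NH}\Big)\ge\frac{H}{RNH}\ge\theta .$$

Keep $z$ with probability $\theta/\psi(z)$. The kept path has the subprobability law $\theta\beta$.

(iii) Take $h=\gamma^{-1}\log\Delta$, as in the proof of Theorem 2.4, and note that $\phi_D\ge1$. ∎

The symmetry used in (i) is an instance of the mass transport principle [1]. Matching the edges of a small tree to distinct vertices is the mechanism behind cuckoo hashing [22], and subcritical clusters are a familiar device in perfect simulation [13].

**Remark.** In $\mathbb R^d$ the tree sampler gives slightly less. Fix a box $K$, and let

$$v(z)=\lambda\{s:z(t_{2j-1})\in K\text{ for all }j\},\qquad G=\{v\ge\tfrac12\}.$$

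Define $N$ from $\mu^K$, with the extra weight $1_G/v$. In $R$, condition the cut to have all junctions in $K$. Then (2.14) holds with $1_G\beta$ in place of $\beta$. The same estimate as above bounds the squared norm of $N$ by $2\Lambda$, with $\Lambda$ now computed from $\phi_K$ and $C_K$. This bound is uniform in $\Delta\ge4k$. The sampler returns exactly the bridge conditioned on $G$, and by (2.13) the bridge probability of the complement of $G$ is at most $2kc^2\nu(D\setminus K)/\bar p$.

## 3. Fewer paths and higher dimensions

We now show that (1.1) cannot be weakened, whatever law the splice is allowed to have. The pieces may be taken from anywhere on the stationary paths.

**Theorem 3.1.** *Suppose that $k(4-d)\le2$, and fix $a$, $b$ and $\Delta$. Almost surely there are no intervals $[v_j,u_j]$, $j=0,\dots,k$, of positive lengths, with $v_0=0$ and $u_k=0$, such that*

$$\sum_{j=0}^k(u_j-v_j)=\Delta\qquad\text{and}\qquad X^{j-1}_{u_{j-1}}=X^j_{v_j},\quad j=1,\dots,k.$$

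Together with Theorem 2.1, this shows that the least number of paths is $d+1$ for $d\le3$. For $d\ge4$, no finite selection from a countable supply of such paths gives a splice of duration $\Delta$.

We fix the noise and show that the starting points that permit a splice form a null set. The critical cases are handled by covering with cubes on which the noise oscillates unusually little. This idea is due to Talagrand [23]; see also Dalang, Mueller and Xiao [10].

*Proof. Step 1: reduction.* Each middle interval contains a rational time. By stationarity and countability, we may assume that this time is $0$. The last interval contains $[-\delta,0]$ for some rational $\delta\in(0,\Delta)$. We remove this part, restart $Y^{2k}$ from $X^k_{-\delta}$, and write $\Delta$ for $\Delta-\delta$.

Now $Y^{2j-1}$ starts at $y_{j-1}$ and $Y^{2j}$ starts at $y_j$, where $y_0=a$. The vector $y=(y_1,\dots,y_k)$ has a Lebesgue density. It is independent of the independent Wiener processes $W^1,\dots,W^{2k}$ that drive the half-paths. We must show that almost surely no cut is admissible.

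The half-paths are bounded on $[0,\Delta]$. By localization, we may therefore replace the coefficients of $X$ and $X^*$ by smooth ones with compact support. Then $Y^i_t=\Phi^i_t(Y^i_0)$, where $\Phi^i$ is a flow of diffeomorphisms determined by $W^i$. The flow, its inverse and their spatial derivatives are jointly continuous [17, Chapter 4]. In particular, $\Phi^i_t$ and $(\Phi^i_t)^{-1}$ are Lipschitz, uniformly in $t\le\Delta$. Below, $C$ denotes almost surely finite random constants.

Put $q=2k-1$. Identify $s$ with its first $q$ coordinates, so that $s_{2k}=\Delta-s_1-\dots-s_q$, and let $\Sigma=\{s\in[0,\Delta]^q:s_{2k}\ge0\}$. Define the continuous map $\Psi=(\Psi_1,\dots,\Psi_k)$ on $\Sigma$ by

$$\Psi_0=a,\qquad \Psi_j(s)=\big(\Phi^{2j}_{s_{2j}}\big)^{-1}\Big(\Phi^{2j-1}_{s_{2j-1}}\big(\Psi_{j-1}(s)\big)\Big).$$

A cut $s$ is admissible if and only if $y=\Psi(s)$. Since $y$ is independent of $\Psi$, it suffices to show that $\Psi(\Sigma)$ is almost surely a Lebesgue null set in $D^k$.

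*Step 2: oscillation of the flows.* For all dyadic subintervals $I$ of $[0,\Delta]$,

$$\sup_x\operatorname{osc}\big(\Phi^i_\cdot(x),I\big)\le C\big(\operatorname{osc}(W^i,I)+|I|^{3/4}\big). \tag{3.1}$$

To see this, let $I=[u,u+r]$. The Burkholder–Davis–Gundy inequality gives, for every $m\ge2$ and uniformly in $x$,

$$\mathbb E\sup_{t\in I}\big|\Phi^i_t(x)-\Phi^i_u(x)-\sigma(\Phi^i_u(x))(W^i_t-W^i_u)\big|^m\le c_mr^m .$$

So the supremum exceeds $r^{3/4}$ with probability at most $c_mr^{m/4}$. For each dyadic length $r$, there are $O(r^{-d-1})$ pairs consisting of an interval and a point in an $r$-net of the support. Take $m>4(d+1)$ and apply the Borel–Cantelli lemma. This gives (3.1) on the nets, and the Lipschitz property extends it to all $x$.

The inverse flows also satisfy (3.1). Indeed, with $x'=(\Phi^i_u)^{-1}(x)$,

$$\big|(\Phi^i_t)^{-1}(x)-x'\big|\le C\big|\Phi^i_u(x')-\Phi^i_t(x')\big| .$$

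Extend each $W^i$ to a two-sided Wiener process. For a dyadic cube $B\subset[0,\Delta]^q$ of side $r$, let $I_i(B)$ be the range of $s_i$ over $B$, for $i=1,\dots,2k$. This is a union of at most $q$ adjacent grid intervals of length $r$. Put

$$\xi(B)=r^{-1/2}\sum_{i=1}^{2k}\operatorname{osc}\big(W^i,I_i(B)\big)+r^{1/4}.$$

By (3.1) and the Lipschitz property,

$$\operatorname{diam}\Psi(B\cap\Sigma)\le C\,r^{1/2}\,\xi(B). \tag{3.2}$$

*Step 3: the covering.* Fix $\eta>0$, and call $B$ *good* if $\xi(B)\le\eta$. Let $B_n(s)$ be the cube of side $r_n=2^{-n}\Delta$ that contains $s$. Then $\xi(B_n(s))\le\xi_n(s)+r_n^{1/4}$, where

$$\xi_n(s)=r_n^{-1/2}\sum_{i=1}^{2k}\operatorname{osc}\big(W^i,[s_i-qr_n,\ s_i+qr_n]\big).$$

The law of $\xi_n(s)$ does not depend on $n$ or $s$. It has all moments and gives positive mass to $[0,\eta/2]$. For fixed $s$, the event that $\xi_n(s)\le\eta/2$ infinitely often therefore has positive probability. It is a germ event of the Wiener process $(W^i_{s_i\pm t}-W^i_{s_i})_{i,\pm}$, so it has probability one by Blumenthal's zero–one law [15]. Let $U_n(s)$ be the event that none of $B_0(s),\dots,B_n(s)$ is good. We have shown that $P(U_n(s))\to0$.

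Partition $[0,\Delta]^q$ into the maximal good cubes of generation at most $n$ and the remaining cubes of generation $n$. By (3.2), summing over this partition gives

$$\sum_B\big(\operatorname{diam}\Psi(B\cap\Sigma)\big)^{2q}\le C^{2q}\big(\eta^{2q}\Delta^q+J_n\big),\qquad J_n=\int_{[0,\Delta]^q}\xi(B_n(s))^{2q}\,1_{U_n(s)}\,ds .$$

By the Cauchy–Schwarz inequality and dominated convergence, $\mathbb EJ_n\to0$. Hence $\liminf_nJ_n=0$ almost surely.

The constant $C$ does not depend on $\eta$. Letting $\eta\to0$ along a sequence, we find that $\Psi(\Sigma)$ almost surely has covers for which the sum of the $2q$th powers of the diameters is arbitrarily small. The hypothesis of the theorem says that $2q=4k-2\le kd$. Thus $\Psi(\Sigma)$ has $kd$-dimensional Lebesgue measure zero. ∎

## 4. Likelihood inference

Suppose that $\alpha$ and $\sigma$ depend on a parameter $\vartheta$, that $d\le3$, and that the invariant density $\nu_\vartheta$ is known and can be sampled. Let $x_0,\dots,x_n$ be observations at discrete times. For the $i$th observation interval, simulate $m$ independent configurations with $k=d$, $a=x_{i-1}$ and $b=x_i$, and let $\bar w_i(\vartheta)$ be the average of their weights. By (2.5),

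$$\widehat{\mathcal L}(\vartheta)=\prod_{i=1}^n\nu_\vartheta(x_i)\,\bar w_i(\vartheta)$$

is a non-negative unbiased estimator of the likelihood given $x_0$. It can therefore be used in a pseudo-marginal algorithm [2] for the posterior distribution of $\vartheta$. Parameters in $\sigma$ need no special treatment, because path laws for different parameter values are never compared.

On the torus, the operator bound with $F=1$ gives $\mathbb Ew^2\le\Lambda\bar p$. Let $\Lambda_i$ and $\bar p_i$ refer to the $i$th interval. Then

$$\frac{\mathbb E\,\widehat{\mathcal L}(\vartheta)^2}{\mathcal L(\vartheta)^2}\le\prod_{i=1}^n\Big(1+\frac{\Lambda_i/\bar p_i-1}{m}\Big).$$

For equidistant observations, $\bar p_i$ is bounded away from zero. It then suffices to take $m$ proportional to $n$ to keep the relative variance bounded.

## 5. Conclusion

Splicing independent unconditioned paths gives diffusion bridges in dimensions one, two and three, and it needs two, three and four paths, respectively. In higher dimensions it is impossible. Where it works, it keeps the main features of the one-dimensional method: an approximate sampler that becomes exact for long intervals, and an exact Markov chain with high acceptance rate. On the torus it also gives independent exact draws, with simulated length linear in $\Delta$.

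All results concern continuous paths. We have proved that the weights (2.3) converge, but we have not studied time discretization or numerical performance. The constant $\varepsilon_0$ has not been optimized and is large when $d=3$. In $\mathbb R^d$, exactness is obtained through the weights and the Markov chain, while the tree sampler omits a set of arbitrarily small probability. We leave open whether this omission can be removed at finite expected cost.
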